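\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathbb D}}

\begin{document}
\title{Optimal steering of a linear stochastic system between\\ strongly log-concave distributions, with dimension-free complexity bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimum-energy steering between two prescribed distributions for a controllable linear system whose noise enters through the control channels. For Gaussian distributions, Chen, Georgiou and Pavon found the optimal feedback in closed form. We show that the optimal feedback remains computable in high dimension for all strongly log-concave distributions whose log-densities have bounded Hessians. Only the gradients of the two log-densities need to be evaluated. At any time and any state, a randomized algorithm finds the feedback to normalized accuracy $\varepsilon$ with a number of gradient evaluations that is polynomial in $1/\varepsilon$ and independent of the dimension. The degree of the polynomial depends on two numbers: the condition number of the marginals, and the norm of a matrix that couples the two end points. When these are bounded, we obtain a polynomial-time sampled-data controller that comes within $\varepsilon$ of the target in total variation and within $\varepsilon$ of the minimum energy. The proof rests on a pointwise, dimension-free convergence rate for the Fortet--Sinkhorn recursion at every positive noise level, and on a multilevel Langevin scheme that can be nested. If log-concavity is dropped, exponentially many evaluations may be needed.
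\end{abstract}

\section{Introduction}
Feedback is often used to shape the fluctuations of a physical system, as in the cooling of mechanical resonators or the confinement of interacting particles. In arrays of such devices the state has many components. The desired statistics are typically given by an energy function, which is easy to evaluate but need not be quadratic. Reaching them with the least control effort is a Schr\"odinger bridge problem \cite{daipra}.

For linear dynamics and Gaussian marginals this problem was solved by Chen, Georgiou and Pavon \cite{CGP1}. Their main theorem gives the unique optimal control as a linear feedback, with a gain that is obtained by a few matrix operations. The theory has since been extended to state penalties and to distinct noise and control channels \cite{CGP23,LT}. For general marginals the optimal control is still a state feedback, determined by two potentials that solve a pair of integral equations \cite{CGPot}. What is lost is the main attraction of \cite{CGP1}, namely that the feedback can be computed when the dimension $n$ is large.

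The potentials are limits of the Fortet--Sinkhorn recursion \cite{fortet,CGPhilbert}, and for log-concave marginals this recursion is well studied. Convexity of the potentials is treated in \cite{FGP,CP}. Geometric convergence of the dual objective or the relative entropy is proved in \cite{CDV,CCGT,DM}, and mean-square convergence of the gradients in \cite{GT}. Pointwise convergence of the gradients is proved in \cite{CDG} when the noise is large enough. These results count iterations, and each iteration asks for an $n$-dimensional integral at every point of $\mR^n$. A grid makes the cost exponential in $n$. The bounds for estimators built from samples grow exponentially with a dimension or with the size of the supports \cite{MNW,RS,PNW}. Controls assembled from Gaussian bridges are explicit, but in general they are not optimal \cite{GRT}.

The purpose of this paper is to extend the computability asserted in \cite{CGP1} from Gaussian marginals to strongly log-concave marginals with bounded log-Hessians. We keep the system class of \cite{CGP1}, so the dynamics may be time-varying and the diffusion may be degenerate. We show that the optimal feedback can be evaluated at any point with a number of gradient evaluations that does not depend on $n$ and is polynomial in the inverse of the normalized accuracy. The degree depends on the condition number $\kappa$ of the marginals and on a coupling strength $\lambda$, both defined below. For bounded $\kappa$ and $\lambda$ this gives a controller that runs in polynomial time. To our knowledge, no bound polynomial in both the dimension and the accuracy was known for this class, even for a Brownian prior. Existence, uniqueness and the feedback form of the optimal control are known, and we derive them only because the algorithm needs the formulas.

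There are two steps. First, we prove pointwise geometric convergence of the recursion, with dimension-free constants, for every $\lambda$. As in \cite{CCGT}, we exploit functional inequalities for the marginals and convexity of the potentials. To pass from averages to pointwise bounds we use hypercontractivity of Markov kernels \cite{AG}, which raises the order of a R\'enyi divergence; this device is used for Langevin dynamics in \cite{VW}. Second, we carry out one step of the recursion by simulation in such a way that the cost grows only by a constant factor. This uses multilevel Monte Carlo \cite{giles}, its randomized form \cite{RG}, its version for invariant measures \cite{GMSVZ}, and the analysis of Langevin chains with inexact gradients \cite{DK}. That multilevel estimators can be nested is the idea behind multilevel Picard methods \cite{MLP}; see also \cite{SW}. Calling the more accurate drift approximations more rarely within an Euler scheme is proposed in \cite{jacot}.

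The paper is organized as follows. Section \ref{sec:form} states the problem and expresses the optimal control through the potentials. Section \ref{sec:main} constructs the potentials and proves the main result, Theorem \ref{thm:main}. Section \ref{sec:loop} treats the closed loop under sampled-data control. Section \ref{sec:ex} gives two examples: a network of inertial particles, and a target with a hidden mode which shows what happens without convexity.

\section{Problem statement and variational analysis}\label{sec:form}
Consider the system
\begin{equation}\label{sys}
dx(t)=A(t)x(t)dt+B(t)u(t)dt+B(t)dw(t),\qquad 0\le t\le T,
\end{equation}
with state in $\mR^n$, continuous $A(\cdot)$ and $B(\cdot)$, and a standard Wiener process $w$ independent of $x(0)$. Let $\Phi(t,s)$ be the transition matrix of $A(\cdot)$. As in \cite{CGP1}, the system is assumed controllable, so that
\[
M(T,t):=\int_t^T\Phi(T,s)B(s)B(s)'\Phi(T,s)'ds>0\qquad\mbox{for }t<T.
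\]
The initial and target densities are $\rho_0\propto e^{-U_0}$ and $\rho_T\propto e^{-U_T}$. We assume that $U_0$ and $U_T$ are of class $C^2$ and that, for known matrices $\Sigma_0,\Sigma_T>0$ and a known $\kappa\ge1$,
\begin{equation}\label{hyp}
\Sigma_i^{-1}\le\nabla^2U_i\le\kappa\,\Sigma_i^{-1},\qquad \nabla U_i(0)=0,\qquad i\in\{0,T\}.
\end{equation}
The setting of \cite{CGP1} is the case $\kappa=1$.

Controls are nonanticipative and may use random numbers independent of $(x(0),w)$. A control is {\em admissible} if $x(T)$ has density $\rho_T$ and
\[
J(u):=\E\int_0^T|u(t)|^2dt<\infty .
\]

\begin{problem}\label{prob}
Find the admissible control that minimizes $J$, and compute it from evaluations of $\nabla U_0$ and $\nabla U_T$.
\end{problem}

We work in exact real arithmetic. Matrices built from $B,\Phi,M,\Sigma_0,\Sigma_T$ are regarded as available, as they are in the Gaussian formula. An {\em operation} is one evaluation of $\nabla U_0$ or $\nabla U_T$, one matrix--vector product, one linear combination of two vectors, one scalar operation, or one draw of a coin or of a standard Gaussian vector. Apart from the gradient evaluations, each takes $O(n^2)$ scalar steps. The {\em cost} of a randomized routine is its expected number of operations.

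It is convenient to change coordinates. Put
\[
z(t)=\Sigma_T^{-1/2}\Phi(T,t)x(t),\qquad G(t)=\Sigma_T^{-1/2}\Phi(T,t)B(t),\qquad \Gamma(t)=\int_t^TG(s)G(s)'ds .
\]
Then $dz=G(u\,dt+dw)$. The vectors $X=\Sigma_0^{-1/2}x(0)$ and $Y=z(T)$ must have probability densities $\mu=e^{-U}$ and $\nu=e^{-V}$, where
\[
I\le\nabla^2U,\ \nabla^2V\le\kappa I,\qquad \nabla U(0)=\nabla V(0)=0 .
\]
Moreover $\Gamma(0)^{-1}z(0)=KX$, with
\[
K:=\Sigma_T^{1/2}M(T,0)^{-1}\Phi(T,0)\Sigma_0^{1/2}.
\]
Our estimates are expressed through
\begin{equation}\label{params}
\lambda:=\|K\|,\qquad L:=1+\lceil\kappa+\lambda^2\rceil,\qquad \ell:=L+\|\Gamma(0)^{-1}\|,
\end{equation}
where $\|\cdot\|$ is the operator norm. Throughout, $c$ denotes a positive {\em absolute} constant that may change at each occurrence. Since $L\ge2$, numerical factors can be absorbed in $L^c$. For a random vector $\xi$ we write $\|\xi\|_2=(\E|\xi|^2)^{1/2}$.

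We recall some facts about a probability measure $Q\propto e^{-W}$ with $\nabla^2W\ge I$. Let $\D$ denote relative entropy and $\mathcal W_2$ the quadratic Wasserstein distance. The Poincar\'e, Talagrand and logarithmic Sobolev inequalities \cite{BGL,OV} state that
\begin{equation}\label{FI}
{\rm Var}_Q(F)\le\int|\nabla F|^2dQ,\qquad
\mathcal W_2(q,Q)^2\le2\,\D(q\|Q)\le\int\Big|\nabla\log\frac{dq}{dQ}\Big|^2dq .
\end{equation}
Here $q$ is a probability measure, and the functions that are differentiated are locally Lipschitz. In particular, the covariance of $Q$ is at most $I$. Also, for $\xi\sim Q$, $y\in\mR^n$ and $0\le b\le1/4$,
\begin{equation}\label{mom}
\|\xi-y\|_2\le\sqrt n+|\nabla W(y)|,\qquad \log\E e^{b|\xi|^2}\le8b\,(n+|\nabla W(0)|^2).
\end{equation}
The first bound follows from $n=\E(\xi-y)'\nabla W(\xi)\ge\|\xi-y\|_2^2-|\nabla W(y)|\,\|\xi-y\|_2$. In the second, the left side is at most $b$ times the second moment of the measure proportional to $e^{b|y|^2}Q$. The same computation applies to that measure, with Hessian bound $I/2$. Finally, we use the Gibbs inequality $\int F\,dq\le\log\int e^Fdm+\D(q\|m)$ for probability measures $q$ and $m$.

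We now identify the optimal control by the classical logarithmic transformation \cite{daipra,CGPot}. Write $\Lambda_g(a)=\log\int e^{a'y-g(y)}dy$. Suppose that $f$ and $g$ are $C^2$ functions, with Hessians between $I$ and $LI$, that solve the {\em Schr\"odinger system}
\begin{equation}\label{SS}
f(x)=U(x)+\Lambda_g(Kx),\qquad g(y)=V(y)+\Lambda_f(K'y).
\end{equation}
This says that the density $\exp(y'Kx-f(x)-g(y))$ has marginals $\mu$ and $\nu$. Put $\psi(y)=g(y)-\frac12y'\Gamma(0)^{-1}y$, so that $\|\nabla^2\psi\|\le\ell$. For $t<T$ define
\begin{equation}\label{vdef}
Q_{t,z}(dy)\propto\exp\Big(-\psi(y)-\tfrac12(y-z)'\Gamma(t)^{-1}(y-z)\Big)dy,\qquad
v(t,z)=-\int\nabla\psi\,dQ_{t,z}.
\end{equation}
Since $\Gamma(t)\le\Gamma(0)$, the bounds \eqref{FI} and \eqref{mom} apply to $Q_{t,z}$.

Let $\varphi(t,z)$ be the mean of $e^{-\psi}$ under $\mathcal N(z,\Gamma(t))$. It is finite, it is continuous up to $t=T$, and it solves $\partial_t\varphi+\frac12{\rm trace}(GG'\nabla^2\varphi)=0$ for $t<T$. Differentiation gives
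\[
\nabla\log\varphi=v,\qquad \nabla v=-\int\nabla^2\psi\,dQ_{t,z}+{\rm Cov}_{Q_{t,z}}(\nabla\psi).
\]
By \eqref{FI}, $v$ is Lipschitz in $z$ with constant $\ell+\ell^2$. By \eqref{mom} with $y=z$, it has linear growth uniformly in $t$. Hence the feedback
\begin{equation}\label{ustar}
u^*(t)=G(t)'v(t,z(t))
\end{equation}
yields a unique strong solution and has finite energy. For any control, It\^o's rule gives
\begin{equation}\label{ito}
d\log\varphi(t,z(t))=v'G(u\,dt+dw)-\tfrac12|G'v|^2dt .
\end{equation}

When $u=0$, the process $\varphi(t,z(t))/\varphi(0,z(0))$ is the conditional expectation of its final value, and by \eqref{ito} it is the stochastic exponential of $\int v'G\,dw$. By Girsanov's theorem, its final value is the density of the path law under $u^*$ with respect to the uncontrolled law. Thus, under $u^*$, the law of $Y$ given the past up to time $t$ is $Q_{t,z(t)}$. As $Q_{0,z(0)}\propto\exp(y'KX-g(y))$, the system \eqref{SS} shows that $u^*$ is admissible.

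For any admissible $u$, taking expectations in \eqref{ito} gives
\[
J(u)=\E\int_0^T|u-G'v(t,z(t))|^2dt-2\,\E\{\psi(Y)+\log\varphi(0,z(0))\}.
\]
The last term is finite and is fixed by the marginals. We summarize.

\begin{prop}\label{prop:verify}
If $f,g$ solve \eqref{SS} and have Hessians between $I$ and $LI$, then \eqref{ustar} is the unique optimal control. Along the optimal evolution, $v(t,z(t))$ is a martingale with final value $-\nabla\psi(Y)$.
\end{prop}

\section{Existence and computation of optimal control for the log-concave bridge}\label{sec:main}
We solve \eqref{SS} by the Fortet--Sinkhorn recursion
\begin{equation}\label{rec}
g_0=V,\qquad f_k(x)=U(x)+\Lambda_{g_k}(Kx),\qquad g_{k+1}(y)=V(y)+\Lambda_{f_k}(K'y).
\end{equation}
The Hessian of $\Lambda_g$ is a covariance matrix, and it lies between $0$ and $I$ when $\nabla^2g\ge I$. By induction,
\begin{equation}\label{hess}
I\le\nabla^2f_k,\ \nabla^2g_k\le LI .
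\end{equation}

Denote the increments by $h_{2k}=g_{k+1}-g_k$ and $h_{2k+1}=f_{k+1}-f_k$. Let $m_j=\nu$ for even $j$ and $m_j=\mu$ for odd $j$. The density $\exp(y'Kx-f_k-g_k)$ has marginals $\mu$ and $e^{h_{2k}}\nu$. The density $\exp(y'Kx-f_k-g_{k+1})$ has marginals $e^{h_{2k+1}}\mu$ and $\nu$. For $a>0$ put
\[
R_j^+(a)=\frac1a\log\int e^{(1+a)h_j}dm_j,\qquad R_j^-(a)=\frac1a\log\int e^{-ah_j}dm_j .
\]
These are the two R\'enyi divergences of order $1+a$ between $e^{h_j}m_j$ and $m_j$. They take values in $[0,\infty]$ and are nondecreasing in $a$. Our first observation is that each step of the recursion raises the order.

\begin{lemma}\label{lem:renyi}
Let $\theta=1+\frac1{6(1+\lambda^2)}$. For all $j\ge0$ and $a>0$,
\begin{equation}\label{renyi}
R_{j+1}^+(\theta a)\le\frac{1+\theta a}{\theta(1+a)}\,R_j^-(a),\qquad R_{j+1}^-(\theta a)\le R_j^+(a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
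By symmetry we may take $j=2k$. Write $h=h_j$, $\tilde h=h_{j+1}$ and $\tilde\nu=e^h\nu$. Let $\pi=\exp(y'Kx-f_k-g_k)$, let $\pi_x\propto\exp(y'Kx-g_k(y))$ be its conditional law given $x$, and put $PF(x)=\int F\,d\pi_x$. Then $e^{\tilde h}=Pe^{-h}$.

We claim that, for positive $F$,
\begin{equation}\label{hyper}
\|PF\|_{L^s(\mu)}\le\|F\|_{L^p(\tilde\nu)}\qquad\mbox{if }1<p\le s\mbox{ and }(s-p)s\lambda^2\le p-1 .
\end{equation}
By truncation and Fatou's lemma we may assume that $\log F$ is bounded. Let $q$ be the joint law with first marginal $q_1\propto(PF)^s\mu$ and conditional laws $q_x=F\pi_x/PF(x)$. Let $q_2$ be its second marginal, and put
\[
d_1=\D(q_1\|\mu),\qquad d_2=\int\D(q_x\|\pi_x)\,dq_1 .
\]
The gradient of $\log PF$ at $x$ is $K'$ times the difference of the means of $q_x$ and $\pi_x$. By Talagrand's inequality for $\pi_x$, its squared norm is at most $2\lambda^2\D(q_x\|\pi_x)$. The logarithmic Sobolev inequality for $\mu$ then gives $d_1\le s^2\lambda^2d_2$. Next, $\log PF(x)=\int\log F\,dq_x-\D(q_x\|\pi_x)$ and $\D(q_2\|\tilde\nu)\le\D(q\|\pi)=d_1+d_2$. So the Gibbs inequality yields
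\begin{align*}
\log\|PF\|_{L^s(\mu)}&=\int\log F\,dq_2-d_2-\frac{d_1}s
\le\log\|F\|_{L^p(\tilde\nu)}+\frac{d_1+d_2}p-d_2-\frac{d_1}s\\
&\le\log\|F\|_{L^p(\tilde\nu)}+\frac{d_2}p\big((s-p)s\lambda^2-(p-1)\big).
\end{align*}
This proves \eqref{hyper}.

The condition in \eqref{hyper} holds for $(p,s)=(1+a,1+\theta a)$ when $a\le1$. It also holds for $(p,s)=(2,2\theta)$. Applying the latter case to $F^{p/2}$ and using Jensen's inequality, we get
\begin{equation}\label{hyper2}
\|PF\|_{L^{\theta p}(\mu)}\le\|F\|_{L^p(\tilde\nu)}\qquad\mbox{for all }p\ge2 .
\end{equation}
Hence $\|PF\|_{L^{1+\theta a}(\mu)}\le\|F\|_{L^{1+a}(\tilde\nu)}$ for every $a>0$. With $F=e^{-h}$ this is the first inequality in \eqref{renyi}.

For $a\ge2$, the second inequality follows from $e^{-\tilde h}\le Pe^h$ and \eqref{hyper2} with $p=a$. Now let $a<2$ and $s=\theta a$. Put $\tilde\pi_x\propto\exp(y'Kx-g_{k+1}(y))$. Then
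\[
-\tilde h(x)=\int h\,d\pi_x-\D(\pi_x\|\tilde\pi_x),\qquad |\nabla\tilde h(x)|^2\le2\lambda^2\,\D(\pi_x\|\tilde\pi_x),
\]
where the bound is now Talagrand's inequality for $\tilde\pi_x$. For $N>0$ take $q_1=Z_N^{-1}\exp(s\min\{-\tilde h,N\})\mu$, with $Z_N$ the normalizing constant. Put
\[
q_2=\int\pi_x\,dq_1,\qquad d_1=\D(q_1\|\mu),\qquad d_2=\int\D(\pi_x\|\tilde\pi_x)\,dq_1 .
\]
The integrands have at most quadratic growth and $dq_1/d\mu$ is bounded, so these quantities are finite. As before $d_1\le s^2\lambda^2d_2$, and now $\D(q_2\|\tilde\nu)\le d_1$. Therefore
\[
\frac1s\log Z_N\le\int h\,dq_2-d_2-\frac{d_1}s\le R_j^+(a)+\frac{d_1}a-\frac{d_1}s-d_2
\le R_j^+(a)+d_2\big(s\lambda^2(\theta-1)-1\big).
\]
The last term is nonpositive. Letting $N\to\infty$ completes the proof.
\end{IEEEproof}

\begin{prop}\label{prop:conv}
The functions $f_k,g_k$ converge to a solution $f,g$ of \eqref{SS} with Hessians between $I$ and $LI$. For all $k\ge0$ and $y\in\mR^n$,
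\begin{equation}\label{conv}
|\nabla g_k(y)-\nabla g(y)|\le L^c\exp\Big(-\frac{k}{c(1+\lambda^2)}\Big)(\sqrt n+|y|).
\end{equation}
The gradients of $f_k,g_k,f,g$ at the origin have norm at most $L^c\sqrt n$.
\end{prop}

\begin{IEEEproof}
Put $R_j=\max\{R_j^+,R_j^-\}$ and $a_0=1/(192L^2)$. We first show that
\begin{equation}\label{R0}
R_0(a_0)\le L^cn .
\end{equation}
We have $h_0(y)=\Lambda_{f_0}(K'y)$. By \eqref{mom}, $|\nabla f_0(0)|\le\lambda\sqrt n$, and then $|\nabla h_0(0)|\le\lambda(1+\lambda)\sqrt n$. Hence $|h_0(y)-h_0(0)|\le2L(n+|y|^2)$. Jensen's inequality gives $\int h_0\,d\nu\le0$, so $h_0(0)\le4Ln$. It also gives $h_0(0)\ge-\int\Lambda_V(Kx)\,d\mu\ge-2Ln$. Thus
\[
|h_0(y)|\le6L(n+|y|^2).
\]
Let $b=6La_0=1/(32L)$. By \eqref{mom}, $\int e^{b|y|^2}d\nu\le e^{8bn}$. The measure $e^{h_0}\nu$ is the mixture over $x\sim\mu$ of the laws proportional to $e^{y'Kx-V(y)}$. Two applications of \eqref{mom} give
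\[
\int e^{b|y|^2}e^{h_0}d\nu\le e^{8bn}\int e^{8b\lambda^2|x|^2}d\mu\le e^{8bn+64b\lambda^2n}.
\]
These bounds imply \eqref{R0}.

Next we use Lemma \ref{lem:renyi} in two ways. It gives $R_{j+1}(\theta a)\le R_j(a)$ for every $a$, and so $R_j(a_0)$ is nonincreasing in $j$. Since $a_0\le1$, applying its two inequalities in turn also gives
\[
R_{j+2}(a_0)\le\frac{1+\theta}{2\theta}R_j(a_0)\le\theta^{-1/4}R_j(a_0).
\]
Let $i=\lfloor j/3\rfloor$. We use the first $j-i$ steps to reduce the divergence and the last $i$ steps to raise its order. The result is
\begin{equation}\label{Rj}
R_j(\theta^ia_0)\le L^c\theta^{-i/4}n .
\end{equation}

We now turn this into a pointwise bound. Let $q=\mathcal N(y,\sigma^2I)$ with $\sigma\le1$. The Gibbs inequality, applied to $(1+a)h_j$ and to $-ah_j$, gives
\[
\Big|\int h_j\,dq\Big|\le R_j(a)+\frac{\D(q\|m_j)}a .
\]
By \eqref{FI}, $\D(q\|m_j)\le n/\sigma^2+\kappa^2(n+|y|^2)$. By \eqref{hess}, $\|\nabla^2h_j\|\le L$, so $|h_j(y)-\int h_j\,dq|\le L\sigma^2n/2$. With $a=\theta^ia_0$ and $\sigma^2=\theta^{-i/2}$, the bound \eqref{Rj} gives
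\[
|h_j(y)|\le L^c\theta^{-i/4}(n+|y|^2).
\]
For a unit vector $e$ and $\tau>0$, Taylor's formula gives $\tau|e'\nabla h_j(y)|\le|h_j(y+\tau e)|+|h_j(y)|+L\tau^2/2$. Choosing $\tau=\theta^{-i/8}(\sqrt n+|y|)$, we get
\[
|\nabla h_j(y)|\le L^c\theta^{-i/8}(\sqrt n+|y|).
\]

Both bounds are geometric in $j$, and summing them introduces a factor of at most $c(1+\lambda^2)\le cL$. Thus $f_k$, $g_k$ and their gradients converge locally uniformly. The estimate \eqref{conv} and the bounds at the origin follow. Uniform strong convexity allows us to pass to the limit in \eqref{rec} by dominated convergence, which gives \eqref{SS}. These equations show that $f$ and $g$ are $C^2$ with the stated Hessian bounds.
\end{IEEEproof}

We turn to computation. Differentiating \eqref{rec} gives
\begin{equation}\label{gradrec}
\nabla f_k(x)=\nabla U(x)+K'\,\E\xi,\qquad\mbox{where $\xi$ has density proportional to }e^{y'Kx-g_k(y)},
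\end{equation}
and there is a symmetric formula for $\nabla g_{k+1}$. The mean can be estimated by a Langevin chain. The chain needs $\nabla g_k$, which is estimated in the same way from $\nabla f_{k-1}$, and so on. By Proposition \ref{prop:conv}, the depth of this nesting is of order $\log(1/\varepsilon)$. If each layer multiplied the cost by a power of $1/\varepsilon$, the total would not be polynomial. The next lemma shows that a constant factor per layer is enough.

\begin{lemma}\label{lem:ml}
Let $Q\propto e^{-W}$ with $I\le\nabla^2W\le LI$, let $F:\mR^n\to\mR^n$ be $1$-Lipschitz, and let $r\ge\sqrt n+|\nabla W(0)|$. Suppose that for every integer $i\ge0$ and every $y$ there are randomized routines $b_i(y)$ and $F_i(y)$, of cost at most $C8^i$ with $C\ge1$, such that
\[
\|b_i(y)-\nabla W(y)\|_2\le2^{-i}(r+|y|),\qquad \|F_i(y)-F(y)\|_2\le2^{-i}(r+|y|).
\]
Then, for every integer $l\ge0$, the mean $\int F\,dQ$ can be estimated with root-mean-square error at most $2^{-l}r$ and cost at most $cL^2C8^l$.
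\end{lemma}

\begin{IEEEproof}
Every call to a routine uses fresh random numbers. The variance of a vector means the trace of its covariance.

{\em The drift.} For $j\ge0$ put
\[
\hat b_j(y)=b_2(y)+\sum_{i=1}^j6^iI_i\,\big(b_{i+2}(y)-b_{i+1}(y)\big).
\]
Here the $I_i$ are independent coins that equal $1$ with probability $6^{-i}$ and $0$ otherwise, and a term is computed only if $I_i=1$. The mean of $\hat b_j(y)$ is that of $b_{j+2}(y)$. The $i$th difference has norm $\|\cdot\|_2$ at most $2^{-i}(r+|y|)$. Hence
\begin{equation}\label{drift}
|\E\hat b_j(y)-\nabla W(y)|\le\tfrac14\,2^{-j}(r+|y|),\qquad {\rm Var}\,\hat b_j(y)\le3(3/2)^j(r+|y|)^2 .
\end{equation}
The cost of $\hat b_j(y)$ is at most $cC(4/3)^j$.

{\em The chain.} Let $Z$ be a stationary solution of $dZ=-\nabla W(Z)ds+\sqrt2\,d\omega$, where $\omega$ is a Wiener process. The algorithm uses increments of $\omega$, while $Z$ appears only in the analysis. We have $Z(s)\sim Q$, $\|Z(s)\|_2\le r$ and $\E|\nabla W(Z(s))|^2=\int\Delta W\,dQ\le nL$.

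The chain of level $l$ starts from the origin at time $-6(l+1)$ and runs through stages $j=0,\dots,l$, each of duration $6$. In stage $j$ it takes steps
\[
\xi(s+\tau)=\xi(s)-\tau\,\hat b_j(\xi(s))+\sqrt2\,\big(\omega(s+\tau)-\omega(s)\big),\qquad \tau=\frac{6^{-j}}{36L^2}.
\]
Call its value at time $0$ the output $\xi_l$. Stage $j$ has $216L^26^j$ steps, so the chain has cost at most $cL^2C8^l$. We claim that
\begin{equation}\label{chain}
\|\xi_l-Z(0)\|_2\le3\cdot2^{-l}r .
\end{equation}

Consider one step in stage $j$. Put $\eta=2^{-j}$, and let $E$ and $E_+$ be the values of $\|\xi-Z\|_2$ before and after the step. The map $y\mapsto y-\tau\nabla W(y)$ is Lipschitz with constant $1-\tau$. Within the step, $\|Z(s')-Z(s)\|_2\le3\sqrt{n\tau}$, and so
\[
\Big\|\int_s^{s+\tau}\big(\nabla W(Z(s'))-\nabla W(Z(s))\big)ds'\Big\|_2\le3L\tau\sqrt{n\tau}\le\tfrac12\tau\eta r .
\]
The fluctuation of $\hat b_j$ about its mean is centered given $Z$, $\omega$ and the past of the chain. It is therefore orthogonal to the other terms. Using \eqref{drift} and $\|\xi(s)\|_2\le r+E$, we obtain
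\begin{align*}
E_+^2&\le\Big((1-\tau)E+\tfrac14\tau\eta(2r+E)+\tfrac12\tau\eta r\Big)^2+\tfrac1{12}\tau\eta^2(2r+E)^2\\
&\le(1-\tfrac34\tau)E^2+\tfrac43\tau\eta^2r^2+\tfrac23\tau\eta^2r^2+\tfrac16\tau E^2
\ \le\ (1-\tfrac12\tau)E^2+2\tau\eta^2r^2 .
\end{align*}
Thus, if $E\le6\eta r$ at the start of stage $j$, then $E^2\le(36e^{-3}+4)\eta^2r^2\le9\eta^2r^2$ at its end. Initially $E\le r$, so \eqref{chain} follows by induction.

{\em The average.} Put $\hat F_j=F_j(\xi_j)$. By \eqref{chain}, $\|\xi_j\|_2\le4r$ and $\|\hat F_j-F(Z(0))\|_2\le8\cdot2^{-j}r$. Let $\delta_0=\hat F_0$. For $j\ge1$ let $\delta_j=\hat F_j-\hat F_{j-1}$, where both chains are driven by the same $\omega$; their time grids are nested. Then ${\rm Var}\,\delta_j\le(24\cdot2^{-j}r)^2$ for all $j\ge0$.

For each $j=0,\dots,l$, average $6^{l-j}$ independent copies of $\delta_j$, and add these independent averages. The sum has mean $\E\hat F_l$. Its mean-square error is at most
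\[
64\cdot4^{-l}r^2+576\,r^2\sum_{j=0}^l4^{-j}6^{j-l}\le(64\cdot2^{-l}r)^2 .
\]
Its cost is at most $cL^2C\sum_{j\le l}6^{l-j}8^j\le cL^2C8^l$. Replacing $l$ by $l+6$ proves the lemma.
\end{IEEEproof}

\begin{prop}\label{prop:nest}
For all integers $k,i\ge0$ and every $y$, the vector $\nabla g_k(y)$ can be estimated with root-mean-square error at most $2^{-i}(\sqrt n+|y|)$ and cost at most $L^{c(k+1)}8^i$.
\end{prop}

\begin{IEEEproof}
Say that a vector field has {\em price} $C$ if, for all $i$ and $y$, it can be estimated to this accuracy with cost at most $C8^i$. The field $\nabla g_0=\nabla V$ has price $c$. Suppose that $\nabla g_k$ has price $C$. Given $x$, apply Lemma \ref{lem:ml} to $W(y)=g_k(y)-y'Kx$ and $F(y)=y$. By Proposition \ref{prop:conv} we may take $r=L^c(\sqrt n+|x|)$, with $c$ independent of $k$. Through \eqref{gradrec} we obtain $\nabla f_k(x)$ with error at most $\lambda2^{-l}r$. This is at most $2^{-i}(\sqrt n+|x|)$ for $l=i+\lceil c\log L\rceil$. Hence $\nabla f_k$ has price $L^cC$. The same argument leads from $\nabla f_k$ to $\nabla g_{k+1}$, and the claim follows by induction.
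\end{IEEEproof}

\begin{remark}
For $\kappa=1$, the system \eqref{SS} is solved by quadratic functions with
\[
\nabla^2f=\tfrac12I+(\tfrac14I+K'K)^{1/2},\qquad \nabla^2g=\tfrac12I+(\tfrac14I+KK')^{1/2}.
\]
The feedback \eqref{ustar} is then linear, and by uniqueness it is the one in \cite{CGP1}. The same matrix $(\frac14I+K'K)^{1/2}$ appears in the closed form given there.
\end{remark}

\begin{remark}
Marginals whose modes are at other known points reduce to \eqref{hyp}. One subtracts the deterministic minimum-energy trajectory between the modes. Its input is $G(t)'$ times a constant vector, so $J$ changes by an amount that is fixed by the marginals.
\end{remark}

We can now give the solution of Problem \ref{prob}.

\begin{thm}\label{thm:main}
Let the system \eqref{sys} be controllable, let the marginals satisfy \eqref{hyp}, and let $\lambda,L,\ell$ be as in \eqref{params}. Then the unique optimal control is the Lipschitz state feedback
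\[
u^*(t)=G(t)'\,v\big(t,\Sigma_T^{-1/2}\Phi(T,t)x(t)\big),
\]
with $v$ given by \eqref{vdef}. For every $t\in[0,T)$, $z\in\mR^n$ and $\varepsilon\in(0,1]$, a randomized algorithm returns $\hat v$ such that
\[
\|\hat v-v(t,z)\|_2\le\varepsilon\,(\sqrt n+|z|).
\]
Its expected number of operations is at most
\begin{equation}\label{cost}
(\ell/\varepsilon)^{\,c\,(1+\lambda^2)\log L},
\end{equation}
where $c$ is an absolute constant. This bound does not depend on $n$, $t$ or $z$.
\end{thm}

\begin{IEEEproof}
The first assertion follows from Propositions \ref{prop:verify} and \ref{prop:conv}. Define $\psi_k$, $Q^k_{t,z}$ and $v_k$ as in \eqref{vdef}, with $g_k$ in place of $g$. By Proposition \ref{prop:conv}, both $|\nabla\psi(z)|$ and $|\nabla\psi_k(z)|$ are at most $\ell^c(\sqrt n+|z|)$. By \eqref{FI},
\[
\mathcal W_2(Q_{t,z},Q^k_{t,z})\le\|\nabla g_k-\nabla g\|_{L^2(Q_{t,z})} .
\]
Since $\nabla\psi_k$ is $\ell$-Lipschitz, \eqref{conv} and \eqref{mom} give
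\[
|v_k(t,z)-v(t,z)|\le(1+\ell)\|\nabla g_k-\nabla g\|_{L^2(Q_{t,z})}\le\ell^c\exp\Big(-\frac k{c(1+\lambda^2)}\Big)(\sqrt n+|z|).
\]
This is at most $\frac\varepsilon2(\sqrt n+|z|)$ for $k=\lceil c(1+\lambda^2)\log(\ell/\varepsilon)\rceil$.

It remains to estimate $v_k(t,z)$. The matrix $H=\Gamma(t)^{-1}-\Gamma(0)^{-1}\ge0$ is unbounded as $t\to T$, so we rescale by $S=(I+H)^{-1/2}$. The law $Q^k_{t,z}$ is the image under $y\mapsto z+Sy$ of $Q\propto e^{-W}$, where
\[
W(y)=\psi_k(z+Sy)+\tfrac12y'S\Gamma(t)^{-1}Sy .
\]
The Hessian $\nabla^2W=S(\nabla^2g_k+H)S$ lies between $I$ and $LI$. The function $F(y)=-\nabla\psi_k(z+Sy)/\ell$ is $1$-Lipschitz, and $v_k(t,z)=\ell\int F\,dQ$. Since $\|S\|\le1$, Proposition \ref{prop:nest} supplies the routines required by Lemma \ref{lem:ml}, with $C=L^{c(k+1)}$ and $r=\ell^c(\sqrt n+|z|)$. So $v_k(t,z)$ can be estimated with error $\frac\varepsilon2(\sqrt n+|z|)$ at cost $L^{c(k+1)}(\ell^c/\varepsilon)^3$. For our choice of $k$ this is bounded by \eqref{cost}.
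\end{IEEEproof}

The normalization by $\sqrt n+|z|$ is natural, because a state whose components are of order one has norm of order $\sqrt n$. At such states, absolute accuracy $\varepsilon$ takes a number of operations polynomial in $n/\varepsilon$.

\section{Sampled-data implementation of optimal control}\label{sec:loop}
A controller can evaluate the feedback only finitely many times, and each evaluation is inexact. We show that polynomially many evaluations suffice to reproduce the whole bridge. Put $\beta=\int_0^T\|G(t)\|^2dt$. The total variation distance is the largest difference between the probabilities of an event.

\begin{thm}\label{thm:loop}
Under the assumptions of Theorem \ref{thm:main}, for every $\varepsilon\in(0,1]$ there is a randomized controller, which observes the state at finitely many fixed times, such that:
\begin{itemize}
\item[i)] the law of its state path is within $\varepsilon$ of that of the optimal evolution in total variation, and hence the law of $x(T)$ is within $\varepsilon$ of $\rho_T$;
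\item[ii)] its expected energy is at most $J(u^*)+\varepsilon$;
\item[iii)] its expected number of operations is at most $\big(n(\ell+\beta)/\varepsilon\big)^{c(1+\lambda^2)\log L}$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Let $\E^*$ denote expectation along the optimal evolution, and put $v_t=v(t,z(t))$ and $v_T=-\nabla\psi(Y)$. By Propositions \ref{prop:verify} and \ref{prop:conv}, $v_t$ is a martingale with $\E^*|v_T|^2\le\ell^cn$. Also $z(t)=Y-\int_t^TGG'v_s\,ds-\int_t^TG\,dw$. Hence there is $b=(n(\ell+\beta))^c\ge1$ that bounds each of
\[
\beta,\qquad \E^*|v_T|^2,\qquad J(u^*),\qquad \sup_t\E^*(\sqrt n+|z(t)|)^2 .
\]

Choose $0=t_0<\dots<t_N=T$ so that the integral of $\|G\|^2$ over each subinterval is $\beta/N$. At time $t_j$, compute an estimate $\hat v_j$ of $v(t_j,z(t_j))$ by Theorem \ref{thm:main}, with accuracy $\eta$ and fresh random numbers. Apply $\hat u(t)=G(t)'\hat v_j$ on $[t_j,t_{j+1})$.

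We first evaluate this rule along the optimal evolution. Orthogonality of martingale increments gives
\[
\Delta^2:=\E^*\int_0^T|u^*-\hat u|^2dt\le\frac{2\beta}N\sum_{j<N}\big(\E^*|v_{t_{j+1}}-v_{t_j}|^2+\eta^2b\big)\le2b^2\Big(\frac1N+\eta^2\Big).
\]
Take $N$ and $1/\eta$ of size $(2b/\varepsilon)^c$, so that $\Delta\le\varepsilon^2/(7b)$. Then
\begin{equation}\label{energy}
\E^*\int_0^T|\hat u|^2dt\le J(u^*)+3b\Delta\le4b .
\end{equation}

Let $\mathcal P^*$ and $\hat{\mathcal P}$ be the joint laws of the random numbers, of $x(0)$, and of the total input $\zeta=w+\int u\,dt$, under $u^*$ and $\hat u$ respectively. These variables determine the state path. Relative to the case $u=0$, each law has density $\exp(\int u'd\zeta-\frac12\int|u|^2dt)$ with its own rule $u$. For $u^*$ this was shown in Section \ref{sec:form}. For $\hat u$ it is the Cameron--Martin formula on each subinterval. Hence $\D(\mathcal P^*\|\hat{\mathcal P})=\Delta^2/2$. By Pinsker's inequality, the two laws are within $\Delta/2$ in total variation.

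Finally, switch the control off if its accumulated energy reaches $8b/\varepsilon$. By \eqref{energy} and Markov's inequality, this happens with probability at most $\varepsilon/2+\Delta/2$. The resulting path law is therefore within $\varepsilon/2+\Delta\le\varepsilon$ of the optimal one. Its expected energy is the mean of $\min\{\int|\hat u|^2dt,\,8b/\varepsilon\}$ under $\hat{\mathcal P}$, which is at most
\[
J(u^*)+3b\Delta+4b\Delta/\varepsilon\le J(u^*)+\varepsilon .
\]
There are at most $N$ calls to the algorithm of Theorem \ref{thm:main}, and this gives iii).
\end{IEEEproof}

\section{Illustrative examples}\label{sec:ex}
\subsection{A network of inertial particles}
Consider $d$ coupled particles with positions $q\in\mR^d$ and velocities $p\in\mR^d$, obeying
\[
dq=p\,dt,\qquad dp=-(A_1q+A_2p)dt+u\,dt+dw,\qquad 0\le t\le1,
\]
where $\|A_1\|,\|A_2\|\le1$. For $d=1$ this includes both systems in the examples of \cite{CGP1}. Fix a graph on the particles with degrees at most $D$, and let
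\[
\mathcal H(q,p)=\tfrac12|p|^2+\tfrac12|q|^2+\sum_{\{i,j\}\ {\rm edge}}\log\cosh(q_i-q_j).
\]
We wish to pass from $\rho_0\propto e^{-\mathcal H}$ to the colder distribution $\rho_T\propto e^{-4\mathcal H}$. If the graph has an edge, these are neither Gaussian nor products over the particles. Condition \eqref{hyp} holds with $\Sigma_0=I$, $\Sigma_T=\frac14I$ and $\kappa=1+2D$.

The quantity $y'M(1,0)^{-1}y$ is the least energy needed to move the noise-free system from $0$ to $y$. Interpolating $q$ by a cubic polynomial and setting $u=\ddot q+A_2\dot q+A_1q$ shows that it is at most $c|y|^2$. Also $\|\Phi(1,t)\|\le c$. Thus $\lambda$, $\ell$ and $\beta$ are bounded in terms of $D$ alone. For fixed $D$, the number of evaluations of $\nabla\mathcal H$ in Theorem \ref{thm:main} does not grow with the number of particles, and the controller of Theorem \ref{thm:loop} runs in time polynomial in $d/\varepsilon$.

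\subsection{A target with a hidden mode}
The convexity in \eqref{hyp} cannot be replaced by a bound on $\|\nabla^2U_T\|$. The argument is the usual one for lower bounds in sampling; compare \cite{GLR}. Take $dx=u\,dt+dw$ on $[0,1]$ and $\rho_0=\mathcal N(0,I)$. For large $n$ there is a set $\mathcal A$ of at least $e^{n/c}$ points of norm $8\sqrt n$ whose mutual distances exceed $8\sqrt n$. The balls $\mathcal B_a$ of radius $4\sqrt n$ about these points are disjoint. Let $\chi$ be a radial cutoff with a fixed smooth profile, equal to $1$ up to radius $2$ and to $0$ beyond radius $4$. For $a\in\mathcal A$ put
\[
U_T^a(y)=\tfrac12|y|^2-\chi\Big(\frac{y-a}{\sqrt n}\Big)\big(a'y-\tfrac12|a|^2\big).
\]
Then $\|\nabla^2U_T^a\|\le c$. The function equals $\frac12|y|^2$ outside $\mathcal B_a$, and it equals $\frac12|y-a|^2$ within distance $2\sqrt n$ of $a$. A standard Gaussian vector has norm at most $2\sqrt n$ with probability at least $3/4$. So the target gives $\mathcal B_a$ probability at least $3/7$.

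Suppose that one controller comes within $1/7$ of each of these targets in total variation, using on average at most $N$ gradient evaluations. For the target $a$, with probability at least $1/7$ it ends in $\mathcal B_a$ after at most $7N$ evaluations. Now run it on the potential $\frac12|y|^2$. The two runs agree until an evaluation falls in $\mathcal B_a$. So, in the latter run, with probability at least $1/7$ the ball $\mathcal B_a$ contains either $x(1)$ or one of the first $7N$ evaluation points. Summing over $a$ gives $7N+1\ge|\mathcal A|/7$, and $N$ is exponential in $n$.

\section{Concluding remarks}
The minimum-energy feedback between Gaussian marginals is given by a formula. Between strongly log-concave marginals with bounded log-Hessians, it can be evaluated by a recursion whose number of gradient calls, at a given normalized accuracy, does not depend on the dimension. No grid, parametric model or normalizing constant is needed.

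The result has limits. The implemented controller meets the target only up to the prescribed tolerance. The exponent in \eqref{cost} is large and has not been optimized, and we make no claim of practical efficiency. The exponent also grows with $\lambda$, and so it deteriorates for short horizons or weak noise. We do not know whether it can be replaced by an absolute constant, or whether a similar result holds when noise and control enter through different channels.

\end{document}
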